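# Identification of a stable Gaussian autoregressive process by weighted averaging: the exact range of the central limit theorem, and rates up to √t

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stable real Gaussian autoregression in continuous time, Chaabane and Fathallah estimate the drift from the dispersion of the path of a weighted least squares estimator. Their central limit theorem has a rate below $t^{1/12}$. We show, for a general class of weights $\omega$, that this theorem holds if and only if $\log\int_0^t\omega_s^2\,ds=o(t^{2/3})$, and that no weight of the class gives a rate better than $t^{1/3}$. The obstruction is a bias, which we compute. Once it is removed, the central limit theorem holds for the whole class, with rates arbitrarily close to $\sqrt t$. Exponential weights attain $\sqrt t$. We also obtain laws of the iterated logarithm.

**Résumé.** Nous caractérisons les poids pour lesquels l'estimateur de Chaabane et Fathallah satisfait le théorème de la limite centrale. Le calcul de son biais permet de franchir la vitesse critique $t^{1/3}$ et d'atteindre la vitesse $\sqrt t$.

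**Keywords:** weighting; quadratic strong law; logarithmic central limit theorem; law of the iterated logarithm; bias.

## 1. Introduction

This work determines how fast the averaging method identifies the drift of a stable real Gaussian autoregression. Let $B$ be a standard Brownian motion, and let $X$ solve
$$X_t=-\theta\int_0^tX_s\,ds+\sigma B_t,\qquad \theta>0,\quad\sigma\ne0. \tag{1}$$
To a positive weight $\omega$ we attach the weighted least squares estimator
$$\tilde\theta_t=-P_t^{-1}\int_0^t\omega_sX_s\,dX_s,\qquad P_t=\int_0^t\omega_sX_s^2\,ds,$$
together with its average and its dispersion,
$$\bar\theta_t=\frac1{t-1}\int_1^t\tilde\theta_s\,ds,\qquad S_t=\int_1^t(\tilde\theta_s-\bar\theta_t)^2\,ds .$$

In [2], Chaabane and Fathallah estimate $\theta$ by normalizing $S_t$. For $\omega=1$ the rate is $\sqrt{\log t}$. To increase it they take
$$\omega_s=s^{-\alpha/2}\exp\Big\{\frac{s^{1-\alpha}}{2(1-\alpha)}\Big\},\qquad \tfrac12<\alpha<1. \tag{2}$$
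Their Theorem 2.5 gives a central limit theorem (CLT) with rate $t^{(1-\alpha)/2}$ and a law of the iterated logarithm (LIL). It assumes that $t^{-1}\int_0^tX_s^2ds-\sigma^2/(2\theta)=o(t^{\alpha'-1})$ for some $\frac12\le\alpha'<3\alpha-2$. This forces $\alpha>5/6$, so the rate is below $t^{1/12}$.

Their proofs rest on the martingale limit theorems of Chaabane [1]. For further work on this method see Chaabane and Kebaier [3], Fathallah and Kebaier [5] and Fathallah [4]. A related statistic, the weighted sample covariance of stochastic Newton iterates, is shown to be consistent, with a rate bound, by Kuang, Anitescu and Na [6]. To our knowledge, the exact range of the CLT and the bias of $S_t$ have not been determined.

We prove the following, with no hypothesis on the observations.

* The CLT holds exactly when $\log\int_0^t\omega_s^2ds=o(t^{2/3})$. For the weights (2), taken with $0<\alpha<1$, this means $\alpha>1/3$.
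* No admissible weight gives a rate better than $t^{1/3}$.
* An explicit correction restores the CLT for every admissible weight, and gives the CLT and the LIL for every $\alpha\in(0,1)$.
* Exponential weights give the rate $\sqrt t$ of the maximum likelihood estimator, provided a positive lower bound on $\theta$ is known.

Our statements differ from those printed in [2] in four respects. We choose the sign in (1) so that $\theta>0$. We start the integrals at $1$, because $\tilde\theta_s$ is of order $1/s$ near $0$. For the weights (2), the consistent normalization of $S_t$ is $2(1-\alpha)t^{\alpha-1}$, four times that of [2]; properties $(P_1)$ and $(P_2)$ there give this factor. Finally, the power of $t$ in the LIL is $(1-\alpha)/2$.

Section 2 states the results, Section 3 collects the tools, and Section 4 contains the proofs. The lemmas are proved in the appendix.

## 2. Statement of the main results

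The bias is expressed through the functions
$$G(x,\varepsilon)=\sum_{n\ge0}\frac{x^n}{n!\prod_{j=0}^{n-1}(1+j\varepsilon)},\qquad I_j(\varepsilon)=\int_0^\infty\frac{\lambda^{j-1}\,d\lambda}{\sqrt{G(2\lambda,\varepsilon)}}\quad(j=1,2),$$
and $\psi=I_2-I_1^2+\varepsilon(I_1-1)$. For $\vartheta,a>0$ put
$$m(\vartheta,a)=\vartheta\Big(I_1\Big(\frac a{2\vartheta}\Big)-1\Big),\qquad \Psi(\vartheta,a)=\vartheta^2\,\psi\Big(\frac a{2\vartheta}\Big).$$
We write $\Longrightarrow$ for convergence in law. All limits are taken as $t\to\infty$ unless stated otherwise.

### 2.1 Case of a subexponential weight

Set
$$U_t=\int_0^t\omega_s\,ds,\quad V_t^2=\int_0^t\omega_s^2\,ds,\quad g_t=\frac{\omega_t^2}{V_t^2},\quad L_t=\int_1^tg_s\,ds=\log\frac{V_t^2}{V_1^2},\quad \Lambda_t=\int_1^t\frac{V_s^2}{U_s^2}\,ds .$$
We call $\omega$ **admissible** if:

* it is positive and continuous on $(0,\infty)$, and square integrable at $0$;
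* on $[1,\infty)$, the function $g$ is $C^1$, nonincreasing, and tends to $0$;
* $k_t:=(1/g_t)'$ has a finite limit $\kappa$.

The powers $t^\nu$ with $\nu>-1/2$ are admissible, including $\omega=1$. So are the weights (2) for all $0<\alpha<1$. Any $g$ with the above properties comes from a weight: take $V_1=1$ and $\omega_t=\sqrt{g_t}\,e^{L_t/2}$ for $t\ge1$. For the almost sure rates we use the mild condition
$$(H)\qquad g_t=O\big((\log t)^{-\delta}\big)\quad\text{for some }\delta>0 .$$

Put $a_s=g_s/2$, and let $\bar m_t(\vartheta)$ be the average of $m(\vartheta,a_s)$ over $s\in[1,t]$. The estimator and the bias function are
$$\breve\theta_t=\frac{S_t}{2\Lambda_t},\qquad \mathcal B_t(\vartheta)=\int_1^t\big(\Psi(\vartheta,a_s)-\vartheta a_s\big)ds+\int_1^t\big(m(\vartheta,a_s)-\bar m_t(\vartheta)\big)^2ds .$$
A process $r_t$ is called **negligible** if $r_t/\sqrt{L_t}\to0$ in probability and if, under $(H)$, $r_t=o(\sqrt{L_t\log\log L_t})$ a.s.

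**Theorem 2.1.** *Let $\omega$ be admissible.*

1. *Quadratic strong law: $\breve\theta_t\to\theta$ a.s.*
2. *Invariance principle: there are a standard Brownian motion $W$ and a negligible process $r$ such that*
$$L_t\Big(\breve\theta_t-\theta-\frac{\mathcal B_t(\theta)}{2\Lambda_t}\Big)=2\theta\,W(L_t)+r_t .$$

**Theorem 2.2.** *Let $\omega$ be admissible.*

1. *CLT: the convergence $\sqrt{L_t}\,(\breve\theta_t-\theta)\Longrightarrow\mathcal N(0,4\theta^2)$ holds **if and only if** $L_t=o(t^{2/3})$.*
2. *LIL: if $L_t=o(t^{2/3})$, then for either sign*
$$\limsup_{t\to\infty}\ \pm\sqrt{\frac{L_t}{2\log\log L_t}}\,(\breve\theta_t-\theta)=2\theta\quad a.s.$$
3. *Whatever the admissible weight, $t^{1/3}(\breve\theta_t-\theta)$ does not tend to $0$ in probability.*

**Corollary 2.3.** *Take the weight (2) with $0<\alpha<1$, and let $\delta_t=2(1-\alpha)t^{\alpha-1}S_t-\theta$.*

1. *If $\alpha>1/3$, then $t^{(1-\alpha)/2}\delta_t\Longrightarrow\mathcal N\big(0,4\theta^2(1-\alpha)\big)$.*
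2. *If $\alpha=1/3$, then $t^{1/3}\delta_t\Longrightarrow\mathcal N\big(\frac14,\frac83\theta^2\big)$.*
3. *If $\alpha<1/3$, then $t^\alpha\delta_t\to\dfrac{\alpha^2}{2(1-\alpha)(1-2\alpha)}$ a.s.*

*For $\alpha\ge1/3$ we also have $\limsup\pm\, t^{(1-\alpha)/2}(\log\log t)^{-1/2}\delta_t=2\theta\sqrt{2(1-\alpha)}$ a.s.*

The same statistic $S_t$ can be used to pass the rate $t^{1/3}$. Let $\theta_t^*$ be the solution in $[\breve\theta_t/2,2\breve\theta_t]$ of
$$2\vartheta\Lambda_t+\mathcal B_t(\vartheta)=S_t$$
when there is exactly one, and put $\theta_t^*=\breve\theta_t$ otherwise.

**Theorem 2.4.** *For every admissible weight, $\theta_t^*\to\theta$ a.s., and the following hold.*

1. *CLT: $\sqrt{L_t}\,(\theta_t^*-\theta)\Longrightarrow\mathcal N(0,4\theta^2)$.*
2. *LIL: under $(H)$, $\ \limsup\pm\sqrt{L_t/(2\log\log L_t)}\,(\theta_t^*-\theta)=2\theta$ a.s.*

For the weights (2), the rate is thus $t^{(1-\alpha)/2}$ for every $\alpha\in(0,1)$. For $g_t=1/\log(et)$ it is $\sqrt{t/\log t}$.

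### 2.2 Case of an exponential weight

Now let $\omega_t=e^{at}$ with $a>0$. Formula (2) with $\alpha=0$ is the case $a=1/2$.

**Theorem 2.5.**

1. *For all $a,\theta>0$ there are a constant $\tau>0$ and a standard Brownian motion $W$ such that*
$$S_t=t\,\Psi(\theta,a)+\tau W(t)+r_t,$$
*where $r_t/\sqrt t\to0$ in probability and $r_t=o(\sqrt{t\log\log t})$ a.s.*
2. *There is an absolute constant $c_0$ such that $\partial_\vartheta\Psi(\vartheta,a)>0$ for $\vartheta\ge c_0a$. Suppose that $\theta>c_0a$. Let $\theta_t^*$ be the solution in $[c_0a,\infty)$ of $\Psi(\vartheta,a)=S_t/t$, or $c_0a$ if there is none. With $\tau_*=\tau/\partial_\vartheta\Psi(\theta,a)$,*
$$\sqrt t\,(\theta_t^*-\theta)\Longrightarrow\mathcal N(0,\tau_*^2),\qquad \limsup_{t\to\infty}\pm\sqrt{\frac t{2\log\log t}}\,(\theta_t^*-\theta)=\tau_*\quad a.s.$$

The rate is that of maximum likelihood. We make no claim of efficiency for the variance.

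## 3. Tools for the proofs

The estimators do not change when $X$ is multiplied by a constant, so we take $\sigma=1$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, where $p\ge2$ is arbitrary. The positive constants $c,C$ may depend on $p$, $\theta$ and $\omega$. Except in Lemma 3.4 and the proof of Theorem 2.5, the weight is admissible and $t\ge1$.

We use three standard facts.

**(F1)** Let $D$ be the Malliavin derivative [8]. The Clark–Ocone formula, with the Burkholder and Minkowski inequalities, gives for $F,F'\in\mathbb D^{1,p}$
$$\|F-EF\|_p^2\le C\int\|D_uF\|_p^2\,du,\qquad |\mathrm{Cov}(F,F')|\le\int\|D_uF\|_2\|D_uF'\|_2\,du .$$

**(F2)** The negative moments of $\int_s^{s+1/2}X_u^2du$ are bounded uniformly in $s$ and in the starting point of $X$. Indeed, the Markov property and Anderson's inequality reduce the claim to $s=0$ and $X_0=0$. The integral is then $\sum_i\lambda_i\xi_i^2$, with independent standard Gaussian $\xi_i$ and infinitely many $\lambda_i>0$.

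**(F3)** Let $\mathcal M$ be a continuous local martingale with $\langle\mathcal M\rangle_t\sim b^2\ell_t$ a.s., where $b>0$ and $\ell_t\uparrow\infty$ are deterministic. Then there is a standard Brownian motion $W$ such that $\mathcal M_t-bW(\ell_t)$ is $o(\sqrt{\ell_t})$ in probability and $o(\sqrt{\ell_t\log\log\ell_t})$ a.s. This follows from the Dambis–Dubins–Schwarz theorem, Brownian scaling and Strassen's functional LIL [10].

We begin with the properties of the weight. Put
$$q_t=\frac{V_t^2}{g_tU_t^2},\qquad h_t=\int_t^\infty\frac{ds}{U_s^2},\qquad \eta_t=e^{-L_t/4}+\int_1^te^{-(L_t-L_u)/4}k_ug_u\,du .$$
We shall compare two probability densities on $(-\infty,t]$:
$$w_t(s)=\frac{\omega_s}{U_t}\mathbf 1_{s>0},\qquad w_t^\circ(s)=a_te^{-a_t(t-s)} .$$

**Lemma 3.1.**

* $(P_1)$ *For $s,u\ge1$, $\ \omega_s\le C\omega_ue^{\theta|s-u|/2}$. Moreover $g_t\ge c/t$, $\ L_t\ge c\log t$ and $L_t=o(t)$.*
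* $(P_2)$ *$q_t\to q:=(1+\kappa)^2/4$, $\ \Lambda_t\sim qL_t$ and $h_t\sim qV_t^{-2}$.*
* $(P_3)$ *$\|w_t-w_t^\circ\|_{L^2}+U_t^{-1}\le C\sqrt{g_t}\,\eta_t$ and $|q_t-\frac14|\le C\eta_t$.*
* $(P_4)$ *$\int_1^tg_s\eta_s\,ds\le4+4\log(g_1/g_t)$.*

Next, introduce
$$M_t=\int_0^t\omega_sX_s\,dB_s,\qquad N_t=\frac{M_t}{U_t},\qquad Q_t=\frac{2\theta P_t}{U_t},\qquad \bar\omega_u=\omega_u+\mathbf 1_{u<1}.$$
By (1),
$$e_t:=\tilde\theta_t-\theta=-2\theta N_t/Q_t .$$
Set also $\rho_t=e_t^2-4\theta^2N_t^2$ and $A_t=\int_1^te_s\,ds$.

**Lemma 3.2.** *For $0<u\le t$,*
$$\|N_t\|_p+\|Q_t-1\|_p\le C\sqrt{g_t},\qquad\|Q_t^{-1}\|_p\le C,\qquad\|D_uM_t\|_p+\|D_uP_t\|_p\le C\bar\omega_u .$$
*Consequently*
$$|Ee_t|\le Cg_t,\qquad\|\rho_t\|_p\le Cg_t^{3/2},\qquad\|D_ue_t\|_p\le C\frac{\bar\omega_u}{U_t},\qquad\|D_u\rho_t\|_p\le Cg_t\frac{\bar\omega_u}{U_t}.$$

**Lemma 3.3.** *Let $(Y_s)_{s\ge1}$ be continuous, adapted, and locally bounded in every $\mathbb D^{1,p}$. Let $f$ be positive and continuous. Suppose that for every $p$*
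$$\|D_uY_s\|_p\le Cf_s\big(\bar\omega_u/U_s+e^{-\theta(s-u)}\big),\qquad 0<u\le s .$$
*Put $F_t=\int_1^t(Y_s-EY_s)\,ds$ and $\Phi_t=2+\int_1^tf_s^2\,ds$. Then $\|F_t\|_p\le C\sqrt{\Phi_t}$, and $F_t=O\big(\sqrt{\Phi_t}(\log\Phi_t)^\beta\big)$ a.s. for every $\beta>0$.*

The functions $m$ and $\Psi$ come from a stationary model. Extend $B$ to $\mathbb R$ and let $X_t^\circ=\int_{-\infty}^te^{-\theta(t-s)}dB_s$. For $a>0$ put
$$R_t^\circ=\int_{-\infty}^te^{-a(t-s)}(X_s^\circ)^2ds,\qquad Q_t^\circ=2\theta aR_t^\circ,\qquad N_t^\circ=a\int_{-\infty}^te^{-a(t-s)}X_s^\circ\,dB_s,$$
and $e_t^\circ=-2\theta N_t^\circ/Q_t^\circ$. Itô's formula for $e^{as}(X_s^\circ)^2$ gives
$$\theta+e_t^\circ=\varphi(X_t^\circ,R_t^\circ),\qquad\varphi(x,r)=\frac a2+\frac{a^{-1}-x^2}{2r}. \tag{3}$$

**Lemma 3.4.** *Let $\varepsilon=a/(2\theta)$.*

1. *For $\lambda\ge0$, $\ Ee^{-\lambda Q_t^\circ}=G(2\lambda,\varepsilon)^{-1/2}$. The negative moments of $Q_t^\circ$ are bounded when $\varepsilon$ stays bounded.*
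2. *$Ee_t^\circ=m(\theta,a)>0$ and $\operatorname{Var}e_t^\circ=\Psi(\theta,a)$.*
3. *The functions $I_1,I_2$ are $C^\infty$ on $[0,\infty)$. As $\varepsilon\to0$,*
$$I_1=1+2\varepsilon+O(\varepsilon^2),\qquad\psi=2\varepsilon+84\varepsilon^3+O(\varepsilon^4).$$

In particular, as $a\to0$,
$$m(\vartheta,a)=a+O(a^2),\qquad\Psi(\vartheta,a)=\vartheta a+\frac{21}{2\vartheta}a^3+O(a^4). \tag{4}$$
These expansions are locally uniform in $\vartheta>0$ and may be differentiated in $\vartheta$. Hence, on every compact set $J\subset(0,\infty)$,
$$\sup_J\big(|\mathcal B_t|+|\partial_\vartheta\mathcal B_t|\big)\le C\int_1^tg_s^2\,ds=o(L_t). \tag{5}$$

**Lemma 3.5.** *We have $|EA_t|\le CL_t$ and*
$$\int_1^tEe_s^2\,ds-\frac{(EA_t)^2}{t-1}=2\theta\Lambda_t+\mathcal B_t(\theta)+O\Big(\log L_t+\frac{L_t}{\sqrt t}\Big).$$

The last error term is $o(\sqrt{L_t})$ by $(P_1)$.

## 4. Proofs of the main results

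### Proof of Theorem 2.1

Call a process *small* if it is negligible and a.s. $o(L_t)$. Let $\tilde A_t=A_t-EA_t$. Since $S_t=\int_1^te_s^2ds-A_t^2/(t-1)$, Lemma 3.5 gives
$$S_t=2\theta\Lambda_t+\mathcal B_t(\theta)+4\theta^2\!\int_1^t\!(N_s^2-EN_s^2)ds+\int_1^t\!(\rho_s-E\rho_s)ds-\frac{\tilde A_t^2+2\tilde A_tEA_t}{t-1}+o(\sqrt{L_t}). \tag{6}$$

**Step 1: the last two random terms are small.** Suppose Lemma 3.3 applies with $f=g$. Then $\Phi_t=o(L_t)$, so $F_t$ is $o(\sqrt{L_t})$ in $L^2$ and $o(L_t)$ a.s.

Under $(H)$, the bound $L_t\le g_1t$ gives $g_t=O((\log L_t)^{-\delta})$. Hence $\Phi_t=O(L_t(\log L_t)^{-\delta})$, and the choice $\beta<\delta/2$ gives $F_t=o(\sqrt{L_t})$ a.s. So $F$ is small. By Lemma 3.2, this applies to $Y=\rho$.

Now take $Y=e$ and $f=1$. We obtain $\|\tilde A_t\|_2\le C\sqrt t$, and $\tilde A_t=O(\sqrt t(\log t)^\beta)$ a.s. Since $L_t\ge c\log t$, the term $\tilde A_t^2/t$ is small.

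The term $\tilde A_tEA_t/t$ is $O(L_t/\sqrt t)$ in $L^2$, and $O(L_t(\log t)^\beta/\sqrt t)$ a.s. Here $L_t/t\to0$, and $L_t/t=O((\log t)^{-\delta})$ under $(H)$. So this term is small too.

**Step 2: extraction of a martingale.** Apply Itô's formula to $h_tM_t^2$ and subtract expectations:
$$\int_1^t(N_s^2-EN_s^2)ds=2\int_1^th_sM_s\,dM_s-\big[h_s(M_s^2-EM_s^2)\big]_1^t+\int_1^th_s\omega_s^2(X_s^2-EX_s^2)ds .$$
We have $h_s\omega_s^2\le Cg_s$ and $\|D_uX_s^2\|_p\le Ce^{-\theta(s-u)}$. So Lemma 3.3 applies to the last integral with $f=g$, and that integral is small.

By $(P_2)$ and Doob's inequality, the supremum of $h_tM_t^2$ over $\{t:n\le L_t\le n+1\}$ is bounded in every $L^p$, uniformly in $n$. By the Borel–Cantelli lemma, $h_tM_t^2=O(L_t^{1/4})$ a.s. The boundary term is therefore small.

Thus (6) becomes
$$S_t=2\theta\Lambda_t+\mathcal B_t(\theta)+\mathcal M_t+(\text{small}),\qquad\mathcal M_t=8\theta^2\int_1^th_sM_s\,dM_s. \tag{7}$$

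**Step 3: the bracket.** We have $\langle\mathcal M\rangle_t=64\theta^4\int_1^tY_s\,ds$ with $Y_s=h_s^2\omega_s^2M_s^2X_s^2$, and $h_s^2\omega_s^2\sim q^2g_s/V_s^2$. By (F1), Lemma 3.2 and $(P_1)$,
$$|\mathrm{Cov}(M_s^2,X_s^2)|\le CV_s\int_0^s\bar\omega_ue^{-\theta(s-u)}du\le CV_s\omega_s=o(V_s^2).$$
Since $EM_s^2\sim V_s^2/(2\theta)$ and $EX_s^2\to1/(2\theta)$, we get $EY_s\sim q^2g_s/(4\theta^2)$.

Also
$$\|D_uY_s\|_p\le Cg_s\big(\bar\omega_u/V_s+e^{-\theta(s-u)}\big),\qquad V_s=\sqrt{q_sg_s}\,U_s .$$
So Lemma 3.3 applies with $f=\sqrt g$, and $\int_1^t(Y_s-EY_s)ds=o(L_t)$ a.s. It follows that
$$\langle\mathcal M\rangle_t\sim16\theta^2q^2L_t\quad a.s.$$

By (F3), $\mathcal M_t-4\theta q\,W(L_t)$ is small for some standard Brownian motion $W$. Divide (7) by $2\Lambda_t\sim2qL_t$. This gives assertion 2 and, together with (5), assertion 1. ∎

### Proof of Theorem 2.2

By Theorem 2.1,
$$\breve\theta_t-\theta=\frac{\xi_t}{\sqrt{L_t}}+\frac{\mathcal B_t(\theta)}{2\Lambda_t},\qquad\xi_t\Longrightarrow\mathcal N(0,4\theta^2). \tag{8}$$
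So the CLT is equivalent to $\mathcal B_t(\theta)=o(\sqrt{L_t})$. Let $\bar g_t=L_t/(t-1)$. This function is nonincreasing, and $g_t\le\bar g_t$.

**Sufficiency, and the LIL.** If $L_t=o(t^{2/3})$, then $g_t\sqrt{L_t}\le L_t^{3/2}/(t-1)\to0$. Hence
$$\int_1^tg_s^2\,ds=\int_1^tg_s\,dL_s=o(\sqrt{L_t}),$$
and (5) gives the CLT. Condition $(H)$ also holds, because $g_t=o(t^{-1/3})$. Assertion 2 then follows from Theorem 2.1 and the LIL for $W$.

**A lower bound on the bias.** Write $m_s=m(\theta,a_s)$, $\bar m_t=\bar m_t(\theta)$ and $K_t=\int_1^t(m_s-\bar m_t)^2ds$. By (4), $\Psi(\theta,a_s)\ge\theta a_s$ for large $s$. Therefore
$$K_t\le\mathcal B_t(\theta)+C. \tag{9}$$
For $t\ge2$ let $t_j=1+2^j(t-1)$. The Cauchy–Schwarz inequality gives
$$(t_{j-1}-1)(\bar m_{t_{j-1}}-\bar m_{t_j})^2\le\int_1^{t_{j-1}}(m_s-\bar m_{t_j})^2ds\le K_{t_j}.$$
We have $\bar m_{t_j}\to0$ as $j\to\infty$, and $m_s\ge cg_s$ by Lemma 3.4. Summing over $j$, we obtain
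$$\bar g_t\le C\sum_{j\ge1}\big(K_{t_j}/t_j\big)^{1/2}. \tag{10}$$
Note also that $L_{t_j}\le t_j\bar g_t$.

**Necessity.** If the CLT holds, then $K_t=o(\sqrt{L_t})$ by (9). Inequality (10) gives $\bar g_t=o(\bar g_t^{1/4}t^{-1/4})$. So $\bar g_t=o(t^{-1/3})$, which means $L_t=o(t^{2/3})$.

**Assertion 3.** Suppose that $t^{1/3}(\breve\theta_t-\theta)\to0$ in probability. Subtracting two independent copies of (8) shows that $L_t/t^{2/3}\to\infty$. Then (8) gives $\mathcal B_t(\theta)=o(L_tt^{-1/3})$, and (9) gives $K_t=o(L_tt^{-1/3})$.

Now (10) yields $\bar g_t=o(\bar g_t^{1/2}t^{-1/6})$, that is, $L_t=o(t^{2/3})$. This is a contradiction. ∎

### Proof of Corollary 2.3

Put $x=t^{1-\alpha}/(1-\alpha)$. Then $V_t^2=e^x-1$ and $1/g_t=t^\alpha(1-e^{-x})$. So the weight is admissible with $\kappa=0$, condition $(H)$ holds, and $L_t=x+O(1)$.

By $(P_3)$ and $(P_4)$, $\Lambda_t=x/4+O(\log t)$. Hence
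$$\delta_t=\breve\theta_t-\theta+O(t^{\alpha-1}\log t)\quad a.s.$$
The case $\alpha>1/3$ now follows from Theorem 2.2.

For $\alpha\le1/3$, (4) gives
$$\mathcal B_t(\theta)\sim\frac{t^{1-2\alpha}}4\Big(\frac1{1-2\alpha}-\frac1{(1-\alpha)^2}\Big),\qquad\text{so}\qquad\frac{\mathcal B_t(\theta)}{2\Lambda_t}\sim\frac{\alpha^2\,t^{-\alpha}}{2(1-\alpha)(1-2\alpha)} .$$
The last constant equals $1/4$ when $\alpha=1/3$. Theorem 2.1 gives the remaining assertions. ∎

### Proof of Theorem 2.4

Let $b_t=\mathcal B_t/(2\Lambda_t)$. By (5), $b_t\to0$ in $C^1([\theta/4,4\theta])$. The equation for $\theta_t^*$ reads $\vartheta+b_t(\vartheta)=\breve\theta_t$.

Since $\breve\theta_t\to\theta$ a.s., this equation has, for large $t$, exactly one solution in $[\breve\theta_t/2,2\breve\theta_t]$, and this solution tends to $\theta$. By the mean value theorem,
$$(1+o(1))(\theta_t^*-\theta)=\breve\theta_t-\theta-b_t(\theta)\quad a.s.$$
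Both assertions follow from Theorem 2.1. ∎

### Proof of Theorem 2.5

We use the classical martingale approximation of additive functionals, going back to Gordin and to Bhattacharya [11].

**Step 1: coupling.** For $z=(x,r)\in\mathbb R\times[0,\infty)$, let $Z^z=(X^z,R^z)$ be the solution started at $z$ of
$$dX=-\theta X\,dt+dB,\qquad dR=(X^2-aR)\,dt .$$
The stationary solution is $Z^\circ=(X^\circ,R^\circ)$. The system gives $\|Z_t^z-Z_t^\circ\|_p\le C_ze^{-ct}$, where $C_z$ denotes a polynomial in $|z|$. By (F2), $\|1/R_t^z\|_p\le C$ for $t\ge1$. Hence
$$\|\varphi(Z_t^z)-\varphi(Z_t^\circ)\|_p\le C_ze^{-ct},\qquad t\ge1. \tag{11}$$
Itô's formula gives $\tilde\theta_t=\varphi(Z_t^0)-e^{-at}/(2aR_t^0)$. So $\|\tilde\theta_t-\varphi(Z_t^\circ)\|_p\le Ce^{-ct}$ for $t\ge1$.

Put $f_1=\varphi-\theta-m(\theta,a)$ and $f_2=f_1^2-\Psi(\theta,a)$. By Lemma 3.4, both are centered under the stationary law. We obtain, a.s.,
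$$S_t=t\Psi(\theta,a)+\int_0^tf_2(Z_s^\circ)ds-\frac1{t-1}\Big(\int_0^tf_1(Z_s^\circ)ds+O(1)\Big)^2+O(1). \tag{12}$$

**Step 2: martingales.** For $r>0$ let $v_j(z)=\int_0^\infty Ef_j(Z_s^z)\,ds$. By (11), and since $R_s^z\ge re^{-a}$ for $s\le1$, this integral converges locally uniformly and $v_j$ is continuous. Moreover $v_j(Z_0^\circ)$ has all its moments: use (11) for $s\ge1$, and Jensen's inequality and stationarity for $s\le1$.

By the Markov property,
$$\mathcal M_t^{(j)}=v_j(Z_t^\circ)-v_j(Z_0^\circ)+\int_0^tf_j(Z_s^\circ)\,ds$$
is a continuous martingale with stationary ergodic increments. So $\langle\mathcal M^{(j)}\rangle_t/t\to\tau_j^2:=E(\mathcal M_1^{(j)})^2$ a.s.

The last display and Doob's inequality show that $\sup_{[0,1]}|v_j(Z_t^\circ)|$ has all its moments. By stationarity and the Borel–Cantelli lemma, $v_j(Z_t^\circ)=O(t^{1/8})$ a.s. The martingale LIL gives $\mathcal M_t^{(1)}=O(t^{5/8})$ a.s. Thus (12) becomes
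$$S_t=t\Psi(\theta,a)+\mathcal M_t^{(2)}+O(t^{1/4})\quad a.s.$$
Assertion 1 follows from (F3), with $\tau=\tau_2$, once we know that $\tau_2>0$.

**Step 3: nondegeneracy.** We test a coboundary on constant paths, as in Livšic's periodic orbit criterion. Suppose that $\tau_2=0$, so that $\mathcal M_1^{(2)}=0$ a.s. Fix $x\ne0$ and let $z=(x,x^2/a)$.

With positive probability, $Z^\circ$ stays in any given neighborhood of $z$ throughout $[0,1]$. To see this, require $R_{-T}^\circ\le K$ and $X^\circ$ close to $x$ on $[-T,1]$. For $K$ large, this event has positive probability for every $T$, by the Markov property and the support theorem. Then take $T$ large.

By continuity of $v_2$ and $f_2$, it follows that $f_2(z)=0$. But $\varphi(z)=1/(2x^2)$, so $f_2(z)$ cannot vanish for every $x\ne0$. Hence $\tau_2>0$.

**Step 4: inversion.** With $\varepsilon=a/(2\vartheta)$ we have $\partial_\vartheta\Psi=\vartheta(2\psi-\varepsilon\psi')$. By Lemma 3.4, $2\psi-\varepsilon\psi'\sim2\varepsilon$ as $\varepsilon\to0$. This gives $c_0$. Assertion 2 follows from assertion 1 and the mean value theorem. ∎

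## 5. Appendix

### Proof of Lemma 3.1

**Proof of $(P_1)$.** On $[1,\infty)$ we have $\omega'/\omega=g(1-k)/2\to0$, which gives the first bound. Since $k$ is bounded, $1/g_t\le Ct$, and so $L_t\ge c\log t$. Since $g_t\to0$, we have $L_t=o(t)$.

**Proof of $(P_2)$.** The derivative of $\omega/g=V/\sqrt g$ is $\omega(1+k)/2$. So there is a constant $c_1$ such that
$$\frac{\omega_s}{g_s}=\frac{U_s}2+c_1+\frac12\int_1^s\omega_uk_u\,du,\qquad s\ge1. \tag{13}$$
The left side tends to infinity, hence so does $U_s$. Dividing by $U_s$ gives $\sqrt{q_s}\to(1+\kappa)/2$. The other claims follow from $\Lambda_t=\int_1^tq_s\,dL_s$ and $h_t=\int_t^\infty q_sV_s^{-2}dL_s$.

**Proof of $(P_3)$.** Fix $t$ and write $a=a_t$. Let $\Delta(s)=\int_{-\infty}^s(w_t-w_t^\circ)$. Then $\Delta(-\infty)=\Delta(t)=0$, so $\int\Delta\Delta'=0$. Also $\Delta'-a\Delta=\mathbf 1_{s>0}(\omega_s-aU_s)/U_t$. Therefore
$$\|w_t-w_t^\circ\|_{L^2}\le\|\Delta'-a\Delta\|_{L^2}=U_t^{-1}\|\omega-aU\|_{L^2(0,t)} .$$
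The interval $(0,1)$ contributes $O(1)$ to the last norm. On $[1,t]$, (13) gives
$$\omega_s-aU_s=\omega_s\Big(1-\frac{g_t}{g_s}\Big)+g_t\Big(c_1+\frac12\int_1^s\omega_uk_u\,du\Big).$$
We use the two bounds
$$0\le1-\frac{g_t}{g_s}\le\log\frac{g_s}{g_t}=\int_s^tk_u\,dL_u,\qquad g_t\sqrt{t-u}\;\omega_u\le\sqrt{L_t-L_u}\;g_uV_u .$$
Minkowski's inequality then yields
$$\|\omega-aU\|_{L^2(0,t)}\le C(1+\sqrt{L_t})+\int_1^tV_u\big(1+\sqrt{L_t-L_u}\big)k_u\,dL_u\le CV_t\eta_t,$$
because $V_u=V_te^{-(L_t-L_u)/2}$.

Since $V_t/U_t\le C\sqrt{g_t}$ and $1/V_t\le C\eta_t$, the first claim follows. The second follows from the first, as $\|w_t\|_{L^2}^2=q_tg_t$ and $\|w_t^\circ\|_{L^2}^2=g_t/4$.

**Proof of $(P_4)$.** Use Fubini's theorem and $\int_1^tk_u\,dL_u=\log(g_1/g_t)$. ∎

### Proof of Lemma 3.2

Since $D_uX_s=e^{-\theta(s-u)}$ for $u\le s$,
$$D_uM_t=\omega_uX_u+\int_u^t\omega_se^{-\theta(s-u)}dB_s,\qquad D_uP_t=2\int_u^t\omega_sX_se^{-\theta(s-u)}ds .$$
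The moments of $X$ are bounded, so $(P_1)$ bounds both derivatives by $C\bar\omega_u$ in $L^p$. By (F1), $\|M_t\|_p+\|P_t-EP_t\|_p\le CV_t$. Moreover
$$2\theta EP_t=U_t-\int_0^t\omega_se^{-2\theta s}ds=U_t+O(1).$$
With $(P_2)$, this gives the bounds on $N_t$ and $Q_t-1$.

For the negative moments, cut $[\frac12,t]$ into intervals $J_i$ of equal length between $\frac12$ and $1$. By $(P_1)$, $\min_{J_i}\omega\ge c\int_{J_i}\omega$. Also $U_t-U_{1/2}\ge cU_t$. Hence
$$Q_t\ge c\sum_i\pi_i\int_{J_i}X_s^2\,ds$$
for some deterministic probability vector $(\pi_i)$. Jensen's inequality and (F2) give $\|Q_t^{-1}\|_p\le C$.

Finally,
$$e_t=-2\theta N_t+2\theta N_t\frac{Q_t-1}{Q_t},\qquad\rho_t=4\theta^2N_t^2(Q_t^{-2}-1).$$
As $EN_t=0$, the remaining bounds follow from the chain rule and Hölder's inequality. ∎

### Proof of Lemma 3.3

Let $J=[s,t]\subset[1,\infty)$ and $\phi(u)=\int_u^\infty\mathbf 1_J(v)f_vU_v^{-1}dv$. By (F1), and Young's inequality for the exponential kernel,
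$$\|F_t-F_s\|_p^2\le C\,\Xi+C\int_Jf_u^2\,du,\qquad\Xi=\int_0^\infty\bar\omega_u^2\phi(u)^2du .$$
We bound $\Xi$ as in Hardy's inequality. For $u\ge1$,
$$\int_0^u\bar\omega_v^2\,dv\le CV_u^2=C\sqrt{q_u}\,\omega_uU_u .$$
Integration by parts therefore gives
$$\Xi\le C\int_J\omega_u\phi(u)f_u\,du\le C\,\Xi^{1/2}\Big(\int_Jf_u^2\,du\Big)^{1/2}.$$
Thus $\|F_t-F_s\|_p\le C(\Phi_t-\Phi_s)^{1/2}$.

Kolmogorov's chaining bound, applied in the time scale $\Phi$ with $p>2$, gives $\|\sup_{\Phi_t\le2^n}|F_t|\|_p\le C2^{n/2}$. The Borel–Cantelli lemma, with $p\beta>1$, completes the proof. ∎

### Proof of Lemma 3.4

**1.** We use the Sturm–Liouville method for quadratic functionals; see Pitman and Yor [9]. The power series $G=G(\cdot,\varepsilon)$ and $H=G'$ satisfy
$$\varepsilon xG''+G'=G,\qquad\varepsilon xH''+(1+\varepsilon)H'=H,\qquad H(0)=1. \tag{14}$$
Put $\gamma_s=-\frac12\frac d{ds}\log H(2\lambda e^{-as})\ge0$. By (14),
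$$\gamma_s'=2\theta\gamma_s+2\gamma_s^2-2\theta a\lambda e^{-as}.$$
Itô's formula then shows that
$$\exp\Big\{-2\theta a\lambda\int_0^te^{-as}(X_s^\circ)^2ds-\gamma_t(X_t^\circ)^2-\int_t^\infty\gamma_s\,ds\Big\}$$
is a bounded martingale.

The process $X^\circ$ is reversible, so $Q_t^\circ$ has the law of $2\theta a\int_0^\infty e^{-as}(X_s^\circ)^2ds$. Compare the expectations of the martingale at $0$ and at infinity. With $x=2\lambda$, this gives
$$Ee^{-\lambda Q_t^\circ}=H(x)^{-1/2}(1+\gamma_0/\theta)^{-1/2}=\big(H(x)+\varepsilon xH'(x)\big)^{-1/2}=G(x)^{-1/2}.$$

Let $c_n(\varepsilon)$ be the coefficients of $G$. For every $n\ge1$ we have $G\ge1+c_nx^n$, and $c_n$ is bounded below when $\varepsilon$ is bounded. This bounds the negative moments, and $E(Q_t^\circ)^{-j}=I_j(\varepsilon)$ for $j=1,2$. Recovering moments of the estimator from such a transform is classical in the unweighted case [7, Ch. 17].

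**2.** Put $Y=1/(aR^\circ)=2\theta/Q^\circ$ and $T=(X^\circ)^2/R^\circ$. These stationary processes have all their moments. By Itô's formula,
$$d\log R^\circ=(T-a)\,dt,\qquad dY=-Y(T-a)\,dt,$$
$$dT=\big(aY-2\theta T-T(T-a)\big)dt+2(X^\circ/R^\circ)\,dB .$$
By stationarity, each drift has mean zero. Hence
$$ET=a,\qquad\mathrm{Cov}(Y,T)=0,\qquad\operatorname{Var}T=a(EY-2\theta).$$
By (3), $\theta+e^\circ=(a+Y-T)/2$. Its mean is $EY/2=\theta I_1$, and its variance is
$$\tfrac14\big(\operatorname{Var}Y+\operatorname{Var}T\big)=\theta^2\big(I_2-I_1^2+\varepsilon(I_1-1)\big).$$
Since $Q^\circ$ has mean $1$ and is not constant, Jensen's inequality gives $I_1>1$.

**3.** We have $|\partial_\varepsilon^rc_n|\le C_rn^{2r}c_n$ and $(n+1)c_{n+1}\le c_n$. These imply
$$|\partial_\varepsilon^rG|\le C_r(1+x)^{2r}G,\qquad|\partial_\varepsilon^rG^{-1/2}|\le C_r(1+x)^{2r}G^{-1/2}.$$
With the lower bound on $G$ above, we may differentiate $I_j$ under the integral sign any number of times on $[0,\infty)$.

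By (14), $y=G'/G$ satisfies $y+\varepsilon x(y'+y^2)=1$. Identifying the powers of $\varepsilon$ gives
$$y=1-\varepsilon x+\varepsilon^2(x+2x^2)-\varepsilon^3(x+6x^2+5x^3)+O(\varepsilon^4).$$
Integrating and exponentiating, we find
$$\frac{e^\lambda}{\sqrt{G(2\lambda,\varepsilon)}}=1+\varepsilon\lambda^2+\varepsilon^2\Big(-\lambda^2-\frac{8\lambda^3}3+\frac{\lambda^4}2\Big)+\varepsilon^3\Big(\lambda^2+8\lambda^3+9\lambda^4-\frac{8\lambda^5}3+\frac{\lambda^6}6\Big)+O(\varepsilon^4).$$
Therefore
$$I_1=1+2\varepsilon-6\varepsilon^2+66\varepsilon^3+O(\varepsilon^4),\qquad I_2=1+6\varepsilon-10\varepsilon^2+198\varepsilon^3+O(\varepsilon^4).$$
Substitution gives $\psi=2\varepsilon+84\varepsilon^3+O(\varepsilon^4)$. ∎

### Proof of Lemma 3.5

The bound on $EA_t$ follows from Lemma 3.2.

Fix $s\ge1$, and compare $e_s$ with the stationary variable $e_s^\circ$ built with $a=a_s$. Since $X_u=X_u^\circ-e^{-\theta u}X_0^\circ$ and $\int(w_s-w_s^\circ)=0$,
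$$N_s-N_s^\circ=\int(w_s-w_s^\circ)X^\circ dB-X_0^\circ\int w_s(u)e^{-\theta u}dB_u,$$
$$\frac{Q_s-Q_s^\circ}{2\theta}=\int(w_s-w_s^\circ)\Big((X^\circ)^2-\frac1{2\theta}\Big)du+\int w_s\big(X^2-(X^\circ)^2\big)du .$$
By Burkholder's inequality, (F1) and $(P_1)$, both have $L^p$ norm at most $C(\|w_s-w_s^\circ\|_{L^2}+U_s^{-1})$. Using $(P_3)$ and the negative moments of $Q_s$ and $Q_s^\circ$, we obtain
$$\|e_s-e_s^\circ\|_2\le C\sqrt{g_s}\,\eta_s,\qquad\|e_s\|_2+\|e_s^\circ\|_2\le C\sqrt{g_s}. \tag{15}$$

Write $m_s=m(\theta,a_s)$ and
$$d_s=Ee_s^2-2\theta q_sg_s-\big(\Psi(\theta,a_s)-\theta a_s+m_s^2\big).$$
We bound $d_s$ in two ways.

* By (15), Lemma 3.4 and $|q_s-\frac14|\le C\eta_s$, we have $|d_s|\le Cg_s\eta_s$.
* We have $4\theta^2EN_s^2=2\theta q_sg_s+O(U_s^{-2})$. With Lemma 3.2 and (4), this gives $|d_s|\le C(g_s^{3/2}+U_s^{-2})$.

Use the first bound, with $(P_4)$, on the initial interval where $g_s\ge L_t^{-2}$. Use the second on the rest of $[1,t]$, where $\int g_s^{3/2}ds\le1$. Since $h_1<\infty$,
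$$\int_1^t|d_s|\,ds=O(\log L_t). \tag{16}$$

In the same way, $|Ee_s-m_s|\le C\min(\sqrt{g_s}\,\eta_s,\,g_s)$. Split $[1,t]$ according to whether $g_s\ge t^{-1/2}$ or not. Then
$$\Big|EA_t-\int_1^tm_s\,ds\Big|\le Ct^{1/4}(1+\log t)+C\sqrt t\le C\sqrt t .$$
Both quantities on the left are $O(L_t)$, so
$$\frac{(EA_t)^2}{t-1}=(t-1)\,\bar m_t(\theta)^2+O\Big(\frac{L_t}{\sqrt t}\Big). \tag{17}$$
The lemma follows from (16), (17) and $\Lambda_t=\int_1^tq_sg_s\,ds$. ∎
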